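# Hardness and Approximation of Join Trees for Single-Attribute Multi-join Queries over Sensor Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**—A stream processor evaluates a sliding window multi-join by a tree of binary joins, and its throughput depends on the tree. Gomes and Choi showed that finding the cheapest tree is NP-hard, even for cross products. We strengthen their theorem and determine how well the optimum can be approximated. We use their cost model and distinct-value estimator, for nested loop joins on one common attribute. For cross products, the problem is strongly NP-hard, and it is NP-hard when all arrival rates are one. With only two different distinct-value counts and unit rates, it is NP-hard to approximate within $2^{N^{1-\delta}}$ for every fixed $\delta>0$, where $N$ is the input length. When the distinct-value counts are within a constant ratio of each other, we give a polynomial time approximation scheme and show that no fully polynomial scheme exists unless P = NP. If, in addition, every window exceeds its distinct-value count by a fixed factor, we give a fully polynomial scheme. This last case includes all cross products with windows of size at least two and arbitrary rates.

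**Index Terms**—stream query, join tree, sliding windows, strong NP-hardness, approximation scheme

## I. INTRODUCTION

Monitoring applications often match the recent readings of many sensors on a shared attribute, such as a timestamp. The server keeps a sliding window for each stream and stores partial results at the nodes of a join tree. Every arrival and every expiration causes work along a path of this tree. The server therefore pays for a poor tree for as long as the query runs.

Gomes and Choi [6] formulated the choice of tree as the Optimal Stream Join Tree (OptSJT) problem. Their main theorem states that OptSJT is NP-hard even when the streams share a single attribute and all join ratios are one. This leaves open whether the hardness needs enormous windows, whether it needs unequal rates, and whether a nearly optimal tree can be found quickly. This paper addresses these three questions.

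### A. Background and Motivation

Two examples show how the stream problem differs from joining stored relations.

**Example 1** Take the cross product of $R_1,R_2,R_3$ with windows $2,2,10$, and count the cost of the first join as in Section II. With unit rates, $R_1\bowtie R_2$ costs 12 and $R_2\bowtie R_3$ costs 52. If the rate of $R_1$ rises to 100, the first cost becomes 606 and the second stays 52. No result size has changed, but the best tree has.

**Example 2** Suppose all windows have the same size and contain no repeated value. Then every intermediate result has that size too. The cost is proportional to the rate-weighted sum of the leaf depths, so the best tree is a Huffman tree. In particular, the cost need not be concentrated near the root.

Two quantities govern approximability. The *multiplicity* of a stream is its window size divided by its number of distinct values. The *spread* $\kappa$ of a query is its largest distinct-value count divided by its smallest. Table I gives our results for the single-attribute model of Section II. Here $0<\gamma\le 1$ and $0<\delta<1$ are fixed, and the impossibility statements assume P ≠ NP.

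| | All multiplicities $\ge 1+\gamma$ | Arbitrary multiplicities |
|---|---|---|
| $\kappa$ bounded | Strongly NP-hard (Theorem 3.1); FPTAS (Theorem 4.1) | PTAS (Theorem 4.2); no FPTAS (Theorem 3.3) |
| $\kappa$ unrestricted | No $2^{N^{1-\delta}}$-approximation (Theorem 3.4) | No $2^{N^{1-\delta}}$-approximation (Theorem 3.4) |

TABLE I. APPROXIMABILITY OF SINGLE-ATTRIBUTE OPTSJT

### B. Previous work

The reduction in [6] starts from 3PARTITION with $3m$ numbers. It uses widely different rates and windows of at least $m^{\log m}$ bits, so it has polynomial size only if numbers are represented by their exponents. Our reductions are polynomial in ordinary binary notation. For cross products of $n$ streams, Theorem 3.1 needs no number above $4n^6$, and Theorem 3.2 needs only unit rates. The algorithms in [6] are an exponential dynamic program and a greedy heuristic with no proved ratio. We know of no earlier approximation scheme for OptSJT.

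For stored relations, Ibaraki and Kameda [7] and Cluet and Moerkotte [3] proved hardness for left-deep trees. Scheufele and Moerkotte [13] proved hardness for bushy cross products. Encoding an instance by primes, as we do in Section III-A, is an idea used there and in work on Product Partition [11]. Chatterji et al. [2] proved hardness of approximation within $2^{\Theta(\log^{1-\delta}K)}$, where $K$ is the optimal cost, when the query graph is part of the input. Theorem 3.4 obtains a gap of this kind for streams with one attribute and no query graph to design. The recent algorithms for general join ordering in [14], [15] take exponential time.

The closest algorithmic work is by Ottavy et al. [12]. They give an FPTAS for cross products of stored relations, where the cost is the sum of the intermediate sizes. They also prove that problem hard for powers of one base. Like theirs, our FPTAS uses the dominance of the top of the tree. It must also handle arbitrary rates, deletion costs and nontrivial join ratios. Our PTAS covers instances, such as Example 2, in which the top does not dominate. We use color-coding [1], list trimming in the manner of Ibarra and Kim [8], and standard facts about prefix codes [4].

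## II. COST FUNCTION AND PROBLEM STATEMENT

There are $n\ge3$ streams, joined on one common attribute. Stream $i$ has arrival rate $a(i)$, window size $w(i)$ and distinct-value count $dv(i)\le w(i)$. These are positive integers in binary, of total length $N$. A leaf has output rate $out(i)=a(i)$. For a join node $s$ with children $l,r$, put

$$j(s)=\frac1{\max(dv(l),dv(r))},\qquad dv(s)=\min(dv(l),dv(r)),\qquad w(s)=w(l)w(r)j(s).$$

Its insertion cost, deletion cost and output rate are

$$ic(s)=out(l)w(r)+out(r)w(l),\quad dc(s)=(out(l)+out(r))w(s),\quad out(s)=ic(s)j(s).$$

These are the formulas of [6, Sections II and V-A] for nested loop joins, unit comparison cost and equal value ranges. Cross products are the case in which every $dv(i)$ is one.

As in [6], $SCost(T)$ is the sum of $ic+dc$ over all join nodes of $T$, and $QCost(T)$ omits the root. A third convention charges the root for insertion only. We write $cost(T)$ for any one of the three, and **every theorem holds for all three**.

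**OptSJT Problem:** Find a join tree of minimum cost. This cost is denoted by $OPT$.

A PTAS finds a tree of cost at most $(1+\epsilon)OPT$ in polynomial time for each fixed $\epsilon>0$. An FPTAS does so in time polynomial in $N$ and $1/\epsilon$. Logarithms are binary, and $\log^+u=\max(0,\log u)$.

Let $x(i)=w(i)/dv(i)\ge1$ be the multiplicity of stream $i$, and call $\rho(i)=a(i)/w(i)$ its *turnover*. For a set $S$ of streams, define

$$x(S)=\prod_{i\in S}x(i),\qquad \rho(S)=\sum_{i\in S}\rho(i),\qquad dv(S)=\min_{i\in S}dv(i).$$

We identify a node with the set of streams below it.

**Lemma 2.1:** Every node satisfies $w(s)=dv(s)x(s)$ and $out(s)=\rho(s)w(s)$. Every join node satisfies

$$ic(s)=dv(l)\,dv(r)\,\rho(s)\,x(s),\qquad dc(s)=dv(s)\,x(s)\sum_{v\in\{l,r\}}dv(v)\rho(v)x(v).\tag{1}$$

*Proof:* Use induction on the tree. We have $dv(l)dv(r)j(s)=dv(s)$, which gives $w(s)$. We also have $ic(s)=(\rho(l)+\rho(r))w(l)w(r)$, which gives $out(s)$. Substitution gives (1). ■

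In particular $w(s)\ge dv(s)$, so capping $dv(s)$ by the result size, as [6] does, has no effect. With $\overline{dv}(s)=\max(dv(l),dv(r))$, equation (1) yields

$$2\,dv(s)^2\rho(s)\le ic(s)+dc(s)\le 2\,\overline{dv}(s)^2\rho(s)x(s)^2.\tag{2}$$

## III. NP-HARDNESS RESULTS

In each transformation we may assume that the given instance is larger than any fixed constant.

### A. Transformation from Edge Coloring to OptSJT

**Definition 3.1:** 4-EDGE COLORING asks whether the edges of a simple 4-regular graph can be partitioned into four perfect matchings. It is NP-complete [9].

A graph of odd order has no perfect matching, so let the graph have $2k$ vertices and $n=4k$ edges. By Chebyshev's estimates, $[n^3,2n^3]$ contains $\Omega(n^3/\log n)$ primes. Cut it into $8n$ equal intervals. One of them contains $2k$ primes, which we assign to the vertices as $p_v$.

For each edge $uv$, create a stream with $dv=1$ whose window and rate both equal $p_up_v$. Then $\rho(S)=|S|$. Let $Q=\prod_vp_v$, so that the root has window $Q^4$. Let $M=\min_vp_v^2\ge n^6$. Any two chosen primes have ratio at most $1+1/(8n)$, so

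$$M^{|S|}\le w(S)\le e^{1/4}M^{|S|},\qquad M^k\le Q\le e^{1/4}M^k.\tag{3}$$

Put $K=nQ^3+(n+1)Q^2$. Obtain $K'$ from $K$ by adding $nQ^4$ if the root's insertion is charged and $nQ^6$ if its deletion is charged.

**Lemma 3.1:** The graph is 4-edge-colorable if and only if $OPT\le K'$.

*Proof:* For a join node, let $g(s)=|s|+\max(|l|,|r|)$. By (1) and (3),

$$M^{g(s)}\le dc(s)\le ic(s)+dc(s)\le4nM^{g(s)}.\tag{4}$$

Given a coloring, join each color class in any order, and put a balanced tree above the four classes. Each class has $k$ streams and window $Q$. The joins inside the classes cost at most $4n^2M^{2k-1}\le Q^2$ in total. The two children of the root together cost $nQ^2+nQ^3$. The root has $ic=nQ^4$ and $dc=nQ^6$. Hence $OPT\le K'$.

Conversely, let $cost(T)\le K'$. The root always has $ic=nQ^4$. It also has $dc\ge nQ^6$. For an even split this follows from the AM–GM inequality, and otherwise $dc\ge Q^4M^{2k+1}\ge nQ^6$. Therefore $QCost(T)\le K<M^{3k+1}$.

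By (4), every non-root join has $g(s)\le3k$. So both children of the root have $2k$ streams, and both split evenly. Write the windows of the four grandchildren as $Qe^{u_1},\dots,Qe^{u_4}$, with the first two being siblings. Then $\sum u_i=0$ and $|u_i|\le1/4$.

Suppose some $u_i$ is nonzero. The windows are integers, so AM–GM shows that their sum is at least $4Q+1$. For $|t|\le1$ we have

$$1+t+t^2/3\le e^t\le1+t+t^2.$$

The upper bound gives $\sum u_i^2\ge1/Q$. Since $(2u+v)^2+(u+2v)^2\ge u^2+v^2$, the lower bound shows that the root's children have total deletion cost

$$kQ^3\left(e^{2u_1+u_2}+e^{u_1+2u_2}+e^{2u_3+u_4}+e^{u_3+2u_4}\right)\ge nQ^3+kQ^2/3.$$

Their total insertion cost is at least $nQ^2$ by AM–GM. For $k>3$ this gives $QCost(T)>K$, a contradiction. Thus every grandchild has window $Q$, and by unique factorization it is a perfect matching. ■

We have proved the following.

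**Theorem 3.1:** OptSJT is strongly NP-hard for cross products. It is NP-hard even if $a(i)=w(i)$ and $2\le w(i)\le4n^6$ for every stream.

### B. Transformation from Partition to OptSJT

**Definition 3.2:** EQUAL-SIZE PARTITION gives positive integers $z_1,\dots,z_{2k}$ and asks whether some $k$ of them sum to half the total. It is NP-complete [5, SP12].

**Theorem 3.2:** OptSJT is NP-hard for cross products in which every arrival rate is one.

*Proof:* Let $n=2k\ge6$ and $w(i)=M+z_i$. We first treat $SCost$. For every tree it is a polynomial in $M$ with nonnegative integer coefficients. By (2), its value at $M=1$ is at most $2n^2\prod(1+z_i)^2$. Take $M$ to be one more than this bound. The coefficients are then the digits of the cost in base $M$, so costs compare lexicographically.

If the root splits unevenly, its deletion cost has degree at least $3k$. If it splits evenly, that degree is $3k-1$, and all other costs have degree at most $2k-1<3k-3$. So an optimal root splits evenly.

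With unit rates, $out(S)$ is the derivative of $w(S)$ with respect to $M$. Writing $z(S)=\sum_{i\in S}z_i$, the children of the root satisfy

$$out(l)+out(r)=2kM^{k-1}+(k-1)\Big(\sum z_i\Big)M^{k-2}+\frac{k-2}2\Big(z(l)^2+z(r)^2-\sum z_i^2\Big)M^{k-3}+\cdots.$$

The root's deletion cost is this expression times a fixed monic polynomial. Hence an optimal tree minimizes $z(l)^2+z(r)^2$. The three leading digits of $OPT$ decide whether $z(l)=z(r)$ is possible.

For $QCost$, add a stream of rate one and window $M^{2n}$. This window exceeds the $SCost$ of every tree on the old streams. The parent of the new stream has deletion cost at least $M^{2n}$, so in an optimal tree it is the root. The new optimal $QCost$ thus equals the old optimal $SCost$. For cross products, the third convention differs from $QCost$ by an amount independent of the tree. ■

### C. Transformation from Numerical Matching to OptSJT

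**Definition 3.3:** NUMERICAL MATCHING WITH TARGET SUMS gives three lists $\alpha,\beta,\tau$ of positive integers, all of the same length. It asks whether $\alpha$ can be matched with $\beta$ so that the pair sums are the targets $\tau$. It is strongly NP-complete [5, SP17].

We first normalize the instance. Let $H$ be one more than twice the largest entry, and add $H$ to every entry of $\beta$ and $\tau$. A target can now be reached only by one entry from each list, so we merge $\alpha$ and $\beta$ into one list.

Put $C=2H$. For each target $\tau$, add the target $4C-\tau$ and the numbers $C$ and $3C-\tau$. Then add targets $2C$, each with numbers $C,C$, until the number $m$ of targets is a power of two and at least four. Every new number exceeds every old target, so the answer is unchanged. We now have numbers $z_1,\dots,z_{2m}$ to be paired, and targets $\tau_1,\dots,\tau_m$ that form couples of sum $4C$.

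Let $Z=2\sum z_i+3\sum\tau_k$ and $K=4mZ$. Create the following streams:

- for each $z_i$, a *light* stream with $\rho=1$ and label $y=2z_i$;
- for each $\tau_k$, a *heavy* stream with $\rho=2$ and label $y=K-3\tau_k$.

Let $y(S)$ be the sum of the labels in $S$, and let $Y$ be the sum of all labels. Put $A=24m^2$, $M=48AY^3$ and $\eta=1/M$. Each stream receives

$$dv(i)=2M^2,\qquad w(i)=2M^2+2My(i)+y(i)^2,\qquad a(i)=\rho(i)w(i).$$

**Theorem 3.3:** Unless P = NP, OptSJT has no FPTAS, even if all streams have the same distinct-value count and all numbers are polynomially bounded.

*Proof:* We have $x(i)=1+\eta y(i)+\eta^2y(i)^2/2$. Regard $f_T=cost(T)/(2M^2)^2$ as a polynomial in $\eta$. By (1), its coefficients are nonnegative and at most those of $Ae^{2Y\eta}$. Its terms of degree at least $i$ therefore sum to at most $3A(2Y\eta)^i$. For $i=0,1,3$, this is at most $3A$, $1/8$ and $\eta^2/2$, respectively.

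*Constant term.* Up to a fixed shift, it equals $2\sum_i\rho(i)\,\mathrm{depth}(i)$. By the equality case of the entropy bound for prefix codes, it is minimum exactly when every leaf has depth $\log(4m/\rho(i))$. Call such a tree *dyadic*. Every other tree has a constant term larger by at least 2. In a dyadic tree, every node at depth $t$ has turnover $4m2^{-t}$.

*Linear term.* Since $x(S)$ agrees with $e^{\eta y(S)}$ through degree two, a join node of a dyadic tree has normalized cost

$$2\rho(s)+\tfrac52\rho(s)y(s)\,\eta+\tfrac12\big(3\rho(s)y(s)^2+\rho(l)y(l)^2+\rho(r)y(r)^2\big)\eta^2+\cdots.$$

The sum $\sum_s\rho(s)y(s)$ depends only on the leaf depths. So all dyadic trees have the same linear term.

*Quadratic term.* For a dyadic tree, its coefficient is a fixed number plus $2\Phi+\Psi$. Here $\Phi$ is the sum of $\rho(s)y(s)^2$ over join nodes of turnover 2 or 4. The quantity $\Psi$ is a fixed nonnegative combination of the sums $\sum y(s)^2$ over the levels of turnover at least 8. Each of these levels partitions the streams. By Cauchy–Schwarz, $\Psi\ge\Psi_0$, where $\Psi_0$ is the value obtained if all nodes of turnover 8 have equal $y$.

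Suppose each node of turnover 4 joins a heavy stream, say the one for $\tau_k$, with two light streams whose $z$-values sum to $\sigma_k$. Then

$$\Phi=\sum_k\left(8\sigma_k^2+4(2\sigma_k+K-3\tau_k)^2\right)=\Phi_0+24\sum_k(\sigma_k-\tau_k)^2,$$

where

$$\Phi_0=4mK^2+8K\Big(2\sum z_i-3\sum\tau_k\Big)+12\sum\tau_k^2\le4mK^2+8KZ+2Z^2.$$

Otherwise, one of the $m$ nodes of turnover 4 contains two heavy streams. The squares of the numbers of heavy streams in these nodes then sum to at least $m+2$. Hence

$$\Phi\ge4(m+2)(K-Z)^2\ge\Phi_0+8K\big(K-(m+3)Z\big)\ge\Phi_0+1.$$

*The gap.* Let $F$ be the sum of the first three terms for dyadic trees, evaluated with $\Phi=\Phi_0$ and $\Psi=\Psi_0$. Every dyadic tree has $f_T\ge F$, so $F$ exceeds the dyadic constant term by at most $1/8$.

In a yes-instance we can take $\sigma_k=\tau_k$ for all $k$. The nodes of turnover 4 then have labels $K-\tau_k$. Joining coupled targets gives every node of turnover 8 the label $2K-4C$. Thus $\min f_T\le F+\eta^2/2$.

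In a no-instance, every dyadic tree has $\Phi\ge\Phi_0+1$, and every other tree has $f_T\ge F+1$. Thus $\min f_T\ge F+\eta^2$.

An approximation with $\epsilon=\eta^2/(8A)$ separates the two cases. For a matching instance with polynomially bounded entries, $1/\epsilon$ and all constructed numbers are polynomially bounded. ■

### D. Transformation from 3Partition to OptSJT

**Definition 3.4:** 3PARTITION gives integers $z_1,\dots,z_{3m}$ in $(b/4,b/2)$ with total $mb$. It asks whether they can be split into $m$ groups of sum $b$. It is NP-complete even with unary input [5, SP15].

**Theorem 3.4:** For every fixed $0<\delta<1$, approximating OptSJT within $2^{N^{1-\delta}}$ is NP-hard. This holds even if all rates are one, all multiplicities are at least two, and only two distinct-value counts occur.

*Proof:* Put $g=(m^2b)^{\lceil2/\delta\rceil}$, $G=2^g$, $P=2^mG^{mb}$ and $\Delta=P^2$. Create $n=4m$ streams of rate one:

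- $m$ *filters*, with $dv=1$ and $w=2$;
- $3m$ *items*, with $dv=\Delta$ and $w=\Delta G^{z_i}$.

Suppose a partition exists. Join each filter with the three items of one group, one item at a time. Then join the $m$ results in any order. By (1), a join inside a group has $ic\le4\Delta G^b$, and any other join has $ic\le nP$. Every join node has window at most $P$, and every output rate is at most $nP$, so $dc\le2n\Delta$. Hence $SCost\le6n^2\Delta G^b$.

Suppose no partition exists, and take any tree. Call a join *crossing* if exactly one of its children contains a filter. Every item lies below a crossing join. The maximal crossing joins are disjoint and each contains a filter, so there are at most $m$ of them. One must therefore contain items whose $z$-values sum to at least $b+1$. Its insertion cost is at least

$$\Delta\cdot\tfrac12\cdot2G^{b+1}=\Delta G^{b+1}.$$

This gives a gap of $G/(6n^2)$ whenever the root's insertion is charged. For $QCost$, add a stream with rate one, $dv=1$ and window $\Delta G^{b+1}$. If it is a child of the root, then $QCost$ equals the $SCost$ of the other subtree. If not, its parent has $dc\ge\Delta G^{b+1}$. The gap is the same.

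Finally, $N=O(m^2bg)=O(g^{1+\delta/2})$. So $N^{1-\delta}=O(g^{1-\delta/2})$, which is less than $g-\log(6n^2)$ for large instances. ■

Every tree has cost between 1 and $2^{O(N)}$. The exponent in Theorem 3.4 is therefore nearly the largest possible.

## IV. ALGORITHMS FOR GENERATING NEAR-OPTIMAL JOIN TREES

Both algorithms search for the upper part of the tree and fill in the rest afterwards. A *skeleton* is a binary tree with at least two leaves, whose leaves are the blocks of a partition of the streams. A leaf with two or more streams is a *bag*. Formula (1) defines the cost of a skeleton $\Sigma$. Replacing each bag $B$ by a join tree $T_B$ gives a tree of cost

$$cost(\Sigma)+\sum_BSCost(T_B).$$

Throughout this section, we assume without loss of generality that $1/\epsilon$ is a positive integer.

### A. Enumerating Skeletons

Let $f_1,\dots,f_p$ assign nonnegative rationals of $O(N)$ bits to the streams, and extend them to sets by addition. Two sets are *$\epsilon$-close* if they have the same $dv$ and their values of each of $x,\rho,f_1,\dots,f_p$ agree within a factor $1+\epsilon$.

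**Lemma 4.1:** Given $b,k\ge1$, a list of skeletons with the following property can be computed in time $2^{O(k)}(N/\epsilon)^{O(b(p+1))}$. For every skeleton $\Sigma$ with at most $b$ bags and at most $k$ other leaves, some listed $\Sigma'$ satisfies $cost(\Sigma')\le(1+\epsilon)cost(\Sigma)$, and its bags correspond one-to-one to $\epsilon$-close bags of $\Sigma$.

*Proof:* Below, "guess" means try all possibilities. By guessing the numbers of leaves, we may assume that $\Sigma$ has exactly $b$ bags $B_1,\dots,B_b$ and $k$ other leaves. Let $\zeta=\epsilon/(cn^2)$ for a sufficiently large constant $c$.

*Dummies and colors.* For each $j$, guess $dv(B_j)$ exactly, and guess $x(B_j)$ and $\rho(B_j)$ within a factor $1+\zeta$. Create a dummy stream with these values. Let $\hat\Sigma$ be $\Sigma$ with each bag replaced by its dummy. Call the streams and dummies *elements*. There are at most $2n$ of them.

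By [10], one can construct, in time $2^{O(k+b)}n^{O(1)}$, a family of colorings of the elements with $k+b$ colors such that every set of $k+b$ elements is colored injectively by some member. Guess a member that is injective on the leaves of $\hat\Sigma$.

*Plans.* A *plan* for a set $I$ of elements has two parts. The first is a possibly empty join tree on a subset of $I$ containing all dummies of $I$. The second is a distribution of the remaining elements into $b$ bins. Plans for disjoint sets are *combined* by uniting corresponding bins and joining their trees. An empty tree is simply omitted.

The *profile* of a plan records:

- the cardinality, $dv$, $x$ and $\rho$ of the tree's leaf set and of each bin;
- the $f$-values of each bin;
- the $SCost$ of the tree.

For an empty set, only the cardinality is recorded. Two plans are *equivalent* if their cardinalities and $dv$-values agree, and every other pair of entries is either zero in both or lies in one interval $[(1+\zeta)^t,(1+\zeta)^{t+1})$. To *trim* a list is to keep one plan from each class. Nonzero entries lie between $2^{-O(N)}$ and $2^{O(N^2)}$, so a trimmed list has at most $(N/\epsilon)^{O(1+b(p+1))}$ plans.

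*The dynamic program.* For a single element, list all plans. For a color class, add its elements one at a time, forming all combinations and trimming after each addition. For a set of two or more colors, form all combinations over all splits into two nonempty sets of colors, and trim. Do not trim the list for the full set of colors.

From that last list, discard the plans having a bin with fewer than two streams. In the others, replace each dummy by its bin and output the resulting skeleton. There are at most $3^{k+b}$ splits, so the time bound follows.

*Accuracy.* The plan with tree $\hat\Sigma$ and bins $B_j$ arises from combinations of the kinds considered. Each color supplies one leaf and sends its other elements to their bins, and the colors are then combined along $\hat\Sigma$.

Consider an intermediate plan on $t$ elements in this derivation. We claim that the corresponding list has a plan with the same cardinalities and $dv$-values, with $SCost$ within a factor $(1+\zeta)^{3(t-1)}$, and with all other entries within $(1+\zeta)^{t-1}$.

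This is clear for $t=1$. For larger $t$, combine the representatives of the two parts. Their sums and products are accurate within $(1+\zeta)^{t-2}$. By (1), the cost of a new join is a sum of positive monomials in the $x$- and $\rho$-values, each with at most three factors from either part. So $SCost$ is accurate within $(1+\zeta)^{3(t-2)}$. Trimming loses one more factor $1+\zeta$, which proves the claim.

The last combination is not trimmed. Under each root convention, it therefore gives a tree whose cost is within $(1+\zeta)^{6n}$ of $cost(\hat\Sigma)$. The entries of its bins are within $(1+\zeta)^{2n}$ of those of the $B_j$. Replacing at most $n$ dummies by bins, or by the original bags, changes costs by a factor $(1+\zeta)^{O(n^2)}$. For large $c$, the total factor is at most $1+\epsilon$. ■

### B. A Fully Polynomial Scheme

**Theorem 4.1:** Suppose every multiplicity is at least $1+\gamma$, where $0<\gamma\le1$. A tree of cost at most $(1+\epsilon)OPT$ can be found deterministically in time

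$$(n\kappa/\epsilon)^{O(1/\gamma)}(N/\epsilon)^{O(1)}.$$

In particular, there is an FPTAS for cross products with windows at least two and arbitrary rates.

*Proof:* Let $T$ be optimal, and put $\Gamma=4n\kappa/\epsilon$. Let $d_{\min}$ and $d_{\max}$ be the extreme distinct-value counts. Take a join node $v$ at depth two. Its parent is not the root, so the parent's deletion cost gives

$$OPT\ge d_{\min}^2\,\rho(v)x(v)^2.\tag{5}$$

Call a descendant $u$ of $v$ *small* if $x(u)\le x(v)/\Gamma$. Starting at $v$, keep moving to a child that is not small. The walk ends at a node $u$ that is a leaf or has two small children. Since $x(v\setminus u)<\Gamma$, fewer than $\log_{1+\gamma}\Gamma$ streams of $v$ lie outside $u$. If $u$ has children, collapse each of them to a single block.

Doing this for every such $v$ gives a skeleton $\Sigma$ with at most 8 bags and at most $4(\log_{1+\gamma}\Gamma+2)$ other leaves. Clearly $cost(\Sigma)\le OPT$.

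Apply Lemma 4.1 with these bounds and $p=0$. Expand the bags of every listed skeleton arbitrarily, and return the cheapest tree. Suppose $B'$ is $\epsilon$-close to a bag below $v$. By (2) and (5), every tree on $B'$ has $SCost$ at most

$$2n\,d_{\max}^2\,\rho(B')x(B')^2\le\frac{16n\kappa^2}{\Gamma^2}OPT\le\epsilon\,OPT.$$

The output therefore costs at most $(1+9\epsilon)OPT$. Rescaling $\epsilon$ completes the proof. ■

This is consistent with Theorem 3.1, because the optimal costs there are exponentially large even though the input numbers are small.

### C. A Scheme for Arbitrary Multiplicities

When multiplicities are near one, the cost inside the bags is no longer negligible. We estimate it by an entropy formula.

Fix $\epsilon$ and a bound $\kappa$ on the spread. In this subsection, constants in $O(\cdot)$ depend only on these two numbers. Keeping $x$ and $\rho$ unchanged, divide all $dv$-values by the smallest and round them up to powers of $1+\epsilon$. By (1), this changes each cost by a common scale and a further factor between 1 and $(1+\epsilon)^2$. Inequality (2) and Lemma 4.1 rest only on (1), so they still apply.

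The $dv$-values are now $1=d_1<\dots<d_q\le2\kappa$, with $q=O(1)$. Put $d_0=0$ and $\omega_c=2(d_c^2-d_{c-1}^2)$. Let $m_c(B)$ be the number of streams in $B$ with $dv<d_c$. Define

$$E(B)=\sum_{c=1}^q\omega_c\sum_{i\in B}\rho(i)\log^+\frac{\rho(B)}{(m_c(B)+1)\rho(i)}.\tag{6}$$

**Lemma 4.2:** Every join tree $T$ on $B$ satisfies $E(B)\le(1+\epsilon)SCost(T)+O(\rho(B))$.

*Proof:* Let $h_{i,c}$ count the join nodes above $i$ with $dv\ge d_c$. The lower bound in (2) gives

$$SCost(T)\ge\sum_c\omega_c\sum_i\rho(i)h_{i,c}\ge2\sum_i\rho(i)\,\mathrm{depth}(i).\tag{7}$$

Fix $c$, and mark the $m=m_c(B)$ streams with $dv<d_c$. Put $\beta=\epsilon/d_q^2$ and $g_i=h_{i,c}+\beta\,\mathrm{depth}(i)$.

For an unmarked stream, $h_{i,c}$ is its depth in the maximal unmarked subtree containing it. By Kraft's inequality, such a subtree rooted at depth $t$ contributes at most $2^{-\beta t}$ to $\sum_i2^{-g_i}$. At any positive depth there are at most $m$ such subtrees, since their parents are disjoint and each contains a mark. Each marked stream contributes at most one. Summing over depths gives

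$$\sum_i2^{-g_i}=O(m+1).$$

Since $g_i\ge0$ and $\log^+u\le u$,

$$\log^+\frac{\rho(B)}{(m+1)\rho(i)}\le g_i+\frac{\rho(B)\,2^{-g_i}}{(m+1)\rho(i)}.$$

Multiply by $\omega_c\rho(i)$ and sum over $i$ and $c$. The result follows from (7) and $\beta\sum_c\omega_c=2\epsilon$. ■

**Lemma 4.3:** A join tree on $B$ with $SCost\le E(B)+O(\rho(B)x(B)^2)$ can be constructed in polynomial time.

*Proof:* Choose rationals $y(i)$ with $\ln x(i)\le y(i)\le2\ln x(i)$, and set

$$\mu(i)=\frac{\rho(i)}{2\rho(B)}+\frac{y(i)}{2y(B)}.$$

Both $y$ and $\mu$ extend to sets by addition, and the second term is omitted if $y(B)=0$. Thus $\mu(B)\le1$. Write $m_c=m_c(B)$.

*Addresses.* We give every stream a binary string as its address. Process $c=1,\dots,q$ in order. If $m_c<2q$, set $t_c=0$ and choose nothing. Otherwise set $t_c=\lfloor\log(m_c/(2q))\rfloor$. Choose $2^{t_c}$ unused streams with $dv<d_c$ and $\mu\le2/m_c$, and give them all the strings of length $t_c$.

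Enough streams are available. At least $m_c/2$ streams meet both conditions, and earlier rounds used at most $(q-1)m_c/(2q)$. In either case,

$$2^{t_c}\ge(m_c+1)/(4q).\tag{8}$$

Give the remaining streams prefix-free addresses of lengths $\lceil\log(1/\mu(i))\rceil$, which Kraft's inequality permits.

The addresses form at most $q+1$ prefix-free families. The length $\ell_i$ of every address satisfies $\mu(i)\le2\cdot2^{-\ell_i}$. If $B_\pi$ denotes the set of streams whose address begins with $\pi$, it follows that

$$\ell_i\le\log\frac{\rho(B)}{\rho(i)}+2,\qquad \mu(B_\pi)\le2(q+1)2^{-|\pi|}.\tag{9}$$

*The tree.* Build a tree on each nonempty $B_\pi$ recursively. If both $B_{\pi0}$ and $B_{\pi1}$ are nonempty, join their trees, and call this a *branching join of level $|\pi|$*. Otherwise start from the one tree that exists, if any. Then attach the streams with address exactly $\pi$, one at a time.

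Above stream $i$ there are at most $q+1$ attaching joins, because each family contains at most one prefix of its address. There is also at most one branching join for each level $t<\ell_i$.

*The cost.* By (2),

$$SCost\le\sum_i\rho(i)\sum_{s\text{ above }i}2\,\overline{dv}(s)^2x(s)^2.$$

Fix $i$. Attaching joins contribute $O(x(B)^2)$ to the inner sum. A branching join of level $t$ has $x(s)=x(B)^\theta$ for some $\theta\in[0,1]$ with $\theta\le4\mu(s)=O(2^{-t})$. By convexity, $x(s)^2\le1+\theta x(B)^2$. The inner sum is therefore at most

$$O(x(B)^2)+\sum_c\omega_c\cdot\#\{\text{branching }s\text{ above }i:\ \overline{dv}(s)\ge d_c\}.$$

At a level $t<t_c$, both children contain a stream chosen in round $c$, so $\overline{dv}(s)<d_c$. The count is thus at most $\max(0,\ell_i-t_c)$. By (8) and (9), this is at most

$$\log^+\frac{\rho(B)}{(m_c+1)\rho(i)}+O(1).$$

Summing over $i$ with weights $\rho(i)$ proves the lemma. ■

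**Theorem 4.2:** For every fixed $\kappa$, OptSJT has a deterministic PTAS on instances of spread at most $\kappa$. In particular, it has a PTAS on all cross products.

*Proof:* We work with the rounded instance. Let $h\ge2$ be a constant chosen below. In an optimal tree, collapse every join node $B$ at depth $h$ to a bag, and let $T_B$ be its former subtree. The resulting skeleton $\Sigma$ has at most $2^h$ leaves.

For each depth $1,\dots,h-1$, formula (1) shows that the deletion costs at that depth sum to at least $\sum_B\rho(B)x(B)^2$. Hence

$$\sum_B\rho(B)x(B)^2\le\frac{OPT}{h-1}.\tag{10}$$

For each bag $B$ and each $c$, guess the integer

$$\lambda=\left\lceil\log\frac{\rho(B)}{m_c(B)+1}\right\rceil.$$

There are at most $q2^h$ such integers, each with $O(N)$ possible values. For each of them define $F_\lambda(i)=\rho(i)\lceil\log^+(2^\lambda/\rho(i))\rceil$.

Apply Lemma 4.1 with $b=k=2^h$, using all the $m_c$ and all the guessed $F_\lambda$ as additive functions. Expand every bag by Lemma 4.3, and return the cheapest tree over all guesses. This takes polynomial time.

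Consider the correct guess, and let $B'$ be $\epsilon$-close to $B$. For both $S=B$ and $S=B'$, the number $\log(\rho(S)/(m_c(S)+1))$ is within 3 of $\lambda$. The inner sum of (6) for $S$ is then within $4\rho(S)$ of $F_\lambda(S)$. Therefore

$$E(B')\le(1+\epsilon)E(B)+O(\rho(B)).$$

By Lemmas 4.2 and 4.3, the tree built on $B'$ has $SCost$ at most

$$(1+\epsilon)^2SCost(T_B)+C\rho(B)x(B)^2,$$

where $C$ depends on $\kappa$ and $\epsilon$ but not on $h$. Add the cost of the skeleton and use (10). The output costs at most

$$\left((1+\epsilon)^2+\frac C{h-1}\right)OPT.$$

Take $h=\lceil C/\epsilon\rceil+1$. Undoing the rounding loses another factor $(1+\epsilon)^2$, and rescaling $\epsilon$ completes the proof. ■

## V. FUTURE WORK AND CONCLUSION

For single-attribute queries, OptSJT stays hard on cross products with small numbers, and also on cross products with unit rates. Bounded spread permits a PTAS, and multiplicities bounded away from one then permit an FPTAS. Unless P = NP, neither assumption can simply be dropped.

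Three finer cases remain open. We do not know whether cross products are hard when the rates are one and the windows are polynomially bounded at the same time. For cross products that include windows of size one, we prove only a PTAS. For polynomial spread and arbitrary multiplicities, we do not know whether a PTAS exists. Our schemes have large exponents and have not been implemented. Faster versions, and extensions to hash joins and several join attributes, would be needed for use in an adaptive optimizer.
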